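# The Pareto Regret Frontier of Online Learning with Off-Policy Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

In online learning with off-policy feedback, a learner faces adversarial rewards and sees only those collected by a fixed behavior policy. Gabbianelli, Neu and Papini bounded the regret over $n$ rounds and $K$ actions by $O(C\sqrt{n\log K})$, where $C$ is the coverage ratio of the comparator, and asked which comparator-dependent bounds are achievable. We answer this question up to an additive $O(C\log n)$: achievability is decided by the sign of one Gaussian expectation. This gives the exact asymptotic Pareto frontier and minimax regret for every behavior policy and every $K$. For bounds specified action by action, the same leading terms are attained without knowing the behavior policy. In particular, one algorithm has regret $O(\sqrt{nC\log(eC)})$ against all comparators, with no dependence on $K$. The logarithm cannot be removed, and the optimal leading constant for large $C$ is $\sqrt3/2$.

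## 1 Introduction

A learner that relies on another agent's data cannot choose what to measure. It learns the value of frequently sampled actions accurately and that of rare actions poorly, so its guarantees should depend on the policy it is compared with. Gabbianelli et al. (2023) formalized this as an adversarial bandit game in which the only feedback is the reward of an action drawn from a behavior policy $\pi_B$. They measure the difficulty of a comparator $\pi^*$ by the coverage ratio $C=\sum_a\pi^*(a)/\pi_B(a)$.

Their main theorem gives regret $\sqrt{n\log K}\,(1+C/2)$ against all comparators, or $\sqrt{2nC\log K}$ when the algorithm is tuned for one value of $C$. For unknown $\pi_B$ they obtain $O(C\sqrt{n\log(Kn)})$. They conjecture that the order $\sqrt{nC}$ can be reached for all comparators at once. They also ask for a description of the Pareto frontier of achievable bounds.

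Our main result is such a description. Let $Z_a$ be independent standard normal variables. Up to an additive $O(C\log n)$, a function $B$ of the comparator is an achievable regret bound if and only if

$$\mathbb E\sup_{\pi}\Big\{\sum_a\pi(a)\sqrt{\frac{n}{4\pi_B(a)}}\,Z_a-B(\pi)\Big\}\le0 .$$

No multiplicative constant is lost, and the error depends on the behavior policy only through the coverage of the comparator. We deduce that the conjecture holds with an extra factor $\sqrt{\log(eC)}$ and fails without it, already for two actions. We also show that, for per-action bounds, not knowing $\pi_B$ costs nothing in the leading term.

Later work extended the model to Markov decision processes (Bacchiocchi et al., 2024) and studied its batch stochastic counterpart (Gabbianelli et al., 2024). For known $\pi_B$, the rate $\sqrt{nC}$ up to logarithms in $K$ and $n$ can be obtained by running a second-order multi-scale experts algorithm (Chen et al., 2021) on importance-weighted estimates. We do not claim that rate as new. Our contribution is the matching upper and lower bounds, including logarithms and constants, for every shape of guarantee.

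The closest characterizations concern full information. Cover (1965) characterized the achievable bounds in binary prediction, and Koolen (2013) found the frontier for two experts. Zhang and Ramdas (2026) give additively sharp Gaussian versions of Cover's theorem for online linear optimization. Foster et al. (2015) give general sufficient conditions through offset complexities, and our criterion has the form of such a complexity. With bandit feedback, Lattimore (2015) determined the frontier up to constant factors in the stochastic case. The extra logarithm that we find resembles the price of adapting to the comparator's norm in unconstrained learning (McMahan and Orabona, 2014).

Our algorithm is built from known parts: Gaussian smoothing of the leader (Abernethy et al., 2014), random playout (Rakhlin et al., 2012), optimistic updates (Rakhlin and Sridharan, 2013), and importance weighting around a moving average (Ito, 2021). Abernethy et al. (2008) showed that random playout can be optimal when losses arrive one coordinate at a time. Off-policy feedback has this structure, since each round reveals one coordinate. The lower bound uses an adversary that holds each reward fixed until it is observed.

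**Notation.** We write $\Delta$ for the simplex over the actions, $\delta_a$ for the point mass on $a$, $\circ$ for the coordinatewise product, and $x_+=\max\{x,0\}$. The vector $Z$ has independent standard normal coordinates, with density $\varphi$. Throughout, $K\ge2$, $n\ge3$ and $z=2\sqrt{\log n}$, so that $z\ge2$ and $e^{-z^2/2}=n^{-2}$.

## 2 Preliminaries

Write $p_a=\pi_B(a)$ and assume $p_a>0$ for all $a$. Each round $t=1,\dots,n$ proceeds as follows.

1. The adversary chooses $r_t\in[0,1]^K$, possibly depending on all earlier actions of the learner and the behavior policy.
2. The learner chooses $\pi_t\in\Delta$ and draws $A_t\sim\pi_t$.
3. An action $A_t^B\sim\pi_B$ is drawn independently of everything so far.
4. The learner earns $r_t(A_t)$, but sees only $A^B_t$ and $R^B_t=r_t(A^B_t)$.

Let $X_t(a)=\mathbb 1\{A^B_t=a\}$ and $N_t(a)=\sum_{k\le t}X_k(a)$. Let $\mathbb E_t$ denote expectation given the history, $r_t$ and $\pi_t$. The regret and the coverage ratio are

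$$\mathcal R(\pi^*)=\sum_{t=1}^n\langle\pi^*-\pi_t,r_t\rangle,\qquad C(\pi^*)=\sum_a\frac{\pi^*(a)}{p_a}\ge1 .$$

A *target* is any function $B:\Delta\to[0,\infty]$ that is finite somewhere. It is *achievable* if some learner, knowing $n$ and $\pi_B$, guarantees $\mathbb E\mathcal R(\pi^*)\le B(\pi^*)$ for all $\pi^*$ and all adversaries. Set $\sigma_a=\sqrt{n/(4p_a)}$ and define

$$F_B(x)=\sup_{\pi\in\Delta}\{\langle\pi,x\rangle-B(\pi)\},\qquad \Phi_B(x,s)=\mathbb EF_B(x+s\circ Z),\qquad \Gamma(B)=\Phi_B(0,\sigma).$$

The function $F_B$ is finite and convex, and

$$F_B(x+y)\le F_B(x)+\max_ay_a. \tag{1}$$

The same holds for $\Phi_B(\cdot,s)$, so its subgradients lie in $\Delta$. By Jensen's inequality, $\Phi_B(x,s)$ is nondecreasing in each $s_a\ge0$.

## 3 Algorithm and main results

All our upper bounds use one perturbed-leader scheme. Each action in a set $S$ has a variance budget $v_t(a)$, which is spent only when that action is observed.

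> **Algorithm 1: Perturbed leader with variance budgets**
>
> **Input:** a target $B'$, a set $S$, a step size $\alpha\in[0,1/5]$, and positive numbers $q_a,\lambda_a,v_1(a)$ for $a\in S$.
>
> Set $G_0=0$, and $m_1(a)=1/2$ for $a\in S$. Outside $S$, the coordinates of $G_t,m_t,s_t$ are always zero.
>
> **For** $t=1,2,\dots$
> 1. Set $x_t=G_{t-1}+m_t$, and $s_t(a)=\sqrt{v_t(a)_+}+\lambda_a$ for $a\in S$.
> 2. Play a subgradient $\pi_t$ of $\Phi_{B'}(\cdot,s_t)$ at $x_t$.
> 3. For $a\in S$, compute $\varepsilon_t(a)=X_t(a)(R^B_t-m_t(a))$ and update
> $$G_t(a)=x_t(a)+\frac{\varepsilon_t(a)}{q_a},\quad m_{t+1}(a)=m_t(a)+\alpha\varepsilon_t(a),\quad v_{t+1}(a)=v_t(a)-\frac{\varepsilon_t(a)^2+5\alpha X_t(a)}{q_a^2}.$$

If $B'$ is linear, step 2 amounts to drawing a fresh $Z$ and playing the action that maximizes $x_t(a)+s_t(a)Z_a-B'(\delta_a)$. A round then takes $O(K)$ time.

### 3.1 Known behavior policy

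Given a target $B$, we take $S=\{a:p_a\ge1/n\}$, $\alpha=0$, $q_a=p_a$, and

$$\lambda_a=\frac{3z}{p_a},\qquad v_1(a)=\Big(\sigma_a+\frac z{2p_a}\Big)^2,\qquad B'(\pi)=B(\pi)+14\log n\sum_{a\in S}\frac{\pi(a)}{p_a}. \tag{2}$$

**Theorem 3.1.** *For every $n$, $K$, $\pi_B$ and target $B$, the following hold.*

*(a) Algorithm 1 with the parameters above guarantees, for all $\pi^*$ and all adversaries,*
$$\mathbb E\mathcal R(\pi^*)\le B(\pi^*)+\Gamma(B)+17\,C(\pi^*)\log n .$$

*(b) If $B$ is achievable by any learner, then $\Gamma(B+8\,C(\cdot)\log n)\le0$.*

Thus Algorithm 1 can match any achievable target up to $25\,C(\pi^*)\log n$. This error is of lower order than $\sqrt{nC}$ as soon as $n\gg C\log^2n$.

Taking $B$ constant shows that the minimax regret is within $17\log n/p_{\min}$ of

$$\frac{\sqrt n}2\,\mathbb E\max_a\frac{Z_a}{\sqrt{p_a}},\qquad\text{where } p_{\min}=\min_ap_a .$$

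For a comparison with the tuned bound of Gabbianelli et al. (2023), take $B=\eta^{-1}\log K+\eta nC/8$. The inequality $\mathbb E\max_aY_a\le\eta^{-1}\log\sum_a\mathbb Ee^{\eta Y_a}$ gives $\Gamma(B)\le0$. Tuning $\eta$ gives the leading term $\sqrt{nC\log K/2}$, which is half of theirs.

Now fix $\pi_B$ and let $n$ grow. Call a target $b$ an *attainable rate* if $\sqrt n\,(b+\epsilon_n)$ is achievable for some numbers $\epsilon_n\to0$. Call it *Pareto optimal* if it is minimal among attainable rates in the pointwise order. Define

$$\gamma(b)=\mathbb E\sup_{\pi\in\Delta}\Big\{\sum_a\frac{\pi(a)Z_a}{2\sqrt{p_a}}-b(\pi)\Big\}.$$

**Corollary 3.2.** *A rate $b$ is attainable if and only if $\gamma(b)\le0$. It is Pareto optimal if and only if it is convex and lower semicontinuous and $\gamma(b)=0$.*

For $K=2$, the minimal pairs of rates against the two actions are $\big(\mathbb E(Z_1-u)_+,\ \mathbb E(Z_1+u)_+\big)/(2\sqrt{p_1p_2})$ for $u\in\mathbb R$. When $\pi_B$ is uniform, this is the full-information curve of Koolen (2013).

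### 3.2 Unknown behavior policy

When $\pi_B$ is unknown, we consider targets that assign a bound to each action, possibly as a function of its unknown coverage. Let $g_a:[1,\infty)\to[0,\infty)$ be nondecreasing, with $g_a(c)/c$ nonincreasing, and put

$$B(\pi)=\sqrt n\sum_a\pi(a)\,g_a(1/p_a).$$

**Theorem 3.3.** *For each $\alpha\in(0,1/5]$ there is an algorithm, depending only on $n$, $\alpha$ and the functions $g_a$, such that for all $\pi_B$, all $\pi^*$ and all adversaries,*
$$\mathbb E\mathcal R(\pi^*)\le e^{17\alpha}\big(B(\pi^*)+\Gamma(B)_+\big)+150\,\alpha^{-6}C(\pi^*)\log n .$$

Take $\alpha=\min\{1/5,n^{-1/14}\}$. The algorithm then attains the prescribed rates under every behavior policy for which an informed learner could attain them. With $g_a\equiv0$, it is asymptotically minimax for all $\pi_B$ simultaneously.

The difficulty is that estimated importance weights have a cumulative bias of order $\sqrt{n/p_a}$, as large as the leading term. The moving average removes this bias. Its residuals telescope, so even a rough estimate of $p_a$ gives almost the same cumulative score as the true value. The proof is in Appendix B.

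### 3.3 The optimal dependence on the coverage ratio

**Theorem 3.4.** *Write $C=C(\pi^*)$.*

*(a) For known $\pi_B$, one algorithm guarantees, for all $\pi^*$,*
$$\mathbb E\mathcal R(\pi^*)\le\tfrac{\sqrt3}2\sqrt{nC\log(eC)}+17\,C\log n .$$
*For unknown $\pi_B$ and any $\alpha\in(0,1/5]$, the same holds with the first term multiplied by $e^{17\alpha}$ and with $150\alpha^{-6}$ in place of $17$. Taking $\alpha=1/5$, both algorithms have regret $O(\sqrt{nC\log(eC)})$ with a universal constant, for all $n$, $K$ and $\pi_B$.*

*(b) Suppose that $g:[1,\infty)\to[0,\infty)$ and that $g(C(\cdot))$ is an attainable rate for every $K$ and $\pi_B$. Then*
$$\liminf_{c\to\infty}\frac{g(c)}{\sqrt{c\log c}}\ge\frac{\sqrt3}2 .$$
*This holds even if the adversary is restricted to i.i.d. Bernoulli rewards.*

*(c) For every $\pi_B$, the least $\rho$ for which $\rho\sqrt{C(\cdot)}$ is attainable is within universal constant factors of $\sqrt{\log(e/p_{\min})}$.*

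By (c), no bound of the form $c(K)\sqrt{nC}$ can hold for all comparators and behavior policies, even when $K=2$. The proofs of Corollary 3.2 and Theorem 3.4 are in Appendix C.

## 4 Analysis

This section proves Theorem 3.1. We first record a tail bound. If $N$ is binomial with mean $\mu$, then

$$\mathbb P(\sqrt N\ge\sqrt\mu+z)\le n^{-4},\qquad\mathbb P(\sqrt N\le\sqrt\mu-z)\le n^{-4}. \tag{3}$$

Indeed, Chernoff's bound at level $k$ has exponent $k\log(k/\mu)-k+\mu\ge(\sqrt k-\sqrt\mu)^2$. We also use the standard estimate $\mathbb E(Z_1-u)_+\le\varphi(u)\min\{1,u^{-2}\}$ for $u\ge0$.

The upper bound rests on a one-dimensional inequality, proved in Appendix A. It says that removing variance $y^2$ from the perturbation pays for a step of size $y$.

**Lemma 4.1.** *Let $f:\mathbb R\to\mathbb R$ be convex, nondecreasing and 1-Lipschitz, and let $f_s(x)=\mathbb Ef(x+sZ_1)$. Suppose $h>0$, $u\ge0$ and $y^2\le d\le\min\{h^2,u^2\}$. Put $s=u+6zh$ and $s'=\sqrt{u^2-d}+6zh$. Then $0\le f_s''\le1/s$, and for all $x$,*
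$$f_{s'}(x+y)\le f_s(x)+yf_s'(x)-\frac{d-y^2}2f_s''(x)+\frac h{n^2}.$$

We apply it to the scores that Algorithm 1 would compute with the true importance weights. For $a\in S$, let $y_t(a)=\varepsilon_t(a)/p_a$ and $d_t(a)=v_t(a)-v_{t+1}(a)$. Set $y_t(a)=0$ outside $S$, and define

$$\hat r_t=m_t+y_t,\qquad\hat G_t=\sum_{k\le t}\hat r_k,\qquad\hat x_t=\hat G_{t-1}+m_t .$$

Then $\mathbb E_t\hat r_t(a)=r_t(a)$ for $a\in S$, and $\hat r_t(a)=0$ otherwise. Write $\Phi=\Phi_{B'}$. Let $\hat\pi_t$ be a subgradient of $\Phi(\cdot,s_t)$ at $\hat x_t$, chosen before $A_t^B$ is drawn. For $a\in S$, let $H_t(a)$ be the second partial derivative in coordinate $a$ at that point.

**Lemma 4.2.** *Run Algorithm 1 for $T\le n$ rounds. Suppose that for each $a\in S$ we have $q_a\le p_a$ and $\lambda_a=6zh_a$, where $h_a\le n$ and $d_t(a)\le h_a^2$ always. Suppose also that, with probability at least $1-n^{-3}$, $v_{T+1}(a)\ge0$ for all $a\in S$. Then for every $\pi^*$,*
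$$\mathbb E\sum_{t=1}^T\Big[\langle\pi^*-\hat\pi_t,\hat r_t\rangle+\sum_{a\in S}\frac{d_t(a)-y_t(a)^2}2H_t(a)\Big]\le B'(\pi^*)+\Phi(0,s_1)+\frac{2T}n .$$

*Proof.* Suppose first that no budget becomes negative. The subgradient inequality gives

$$\Phi(\hat x_t,s_t)\le\Phi(\hat G_{t-1},s_t)+\langle\hat\pi_t,m_t\rangle .$$

Passing from $(\hat x_t,s_t)$ to $(\hat G_t,s_{t+1})$ changes only the coordinate $a=A^B_t$, and changes nothing if $a\notin S$. If $a\in S$, let $f(w)$ be the expectation of $F_{B'}$ at the vector whose coordinate $a$ is $w$ and whose other coordinates are $\hat x_t(b)+s_t(b)Z_b$. By (1), Lemma 4.1 applies to $f$. We take $x=\hat x_t(a)$, $y=y_t(a)$, $d=d_t(a)$, $u^2=v_t(a)$ and $h=h_a$, noting that $y^2\le d$ because $q_a\le p_a$. This gives

$$\Phi(\hat G_t,s_{t+1})\le\Phi(\hat x_t,s_t)+\langle\hat\pi_t,y_t\rangle-\sum_{a\in S}\frac{d_t(a)-y_t(a)^2}2H_t(a)+\frac1n .$$

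Add the two displays, sum over $t$, and use $\Phi(\hat G_T,s_{T+1})\ge\langle\pi^*,\hat G_T\rangle-B'(\pi^*)$. The sum in the lemma is then at most $B'(\pi^*)+\Phi(0,s_1)+T/n$. This bound is nonnegative, since $\Phi(0,s_1)\ge-B'(\pi^*)$.

On the remaining event, each summand is at most $1+n+n/(12z)\le2n$. That event therefore contributes at most $2nT\cdot n^{-3}\le T/n$. ∎

**The proof of Theorem 3.1(a).** Put $h_a=1/(2p_a)$, so that $\sigma_a=h_a\sqrt{np_a}$. We have $|S|\le n$. For $a\in S$,

$$h_a\le n/2,\qquad d_t(a)=y_t(a)^2\le h_a^2X_t(a),\qquad v_1(a)=h_a^2(\sqrt{np_a}+z)^2 .$$

By (3) and a union bound, the hypotheses of Lemma 4.2 hold. Here $\hat x_t=x_t$, so we may take $\hat\pi_t=\pi_t$. The estimates are unbiased on $S$ and zero outside it. Since rewards lie in $[0,1]$,

$$\mathbb E\mathcal R(\pi^*)\le B'(\pi^*)+\Phi_{B'}(0,s_1)+2+n\sum_{a\notin S}\pi^*(a).$$

For $a\in S$ we have $s_1(a)=\sigma_a+7zh_a$, and the penalty in (2) is $14\log n/p_a=7z^2h_a$. By (1) and the monotonicity of $\Phi_B$ in $s$,

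$$\Phi_{B'}(0,s_1)\le\Gamma(B)+\sum_{a\in S}7zh_a\,\mathbb E(Z_a-z)_+\le\Gamma(B)+\frac{7n^2\varphi(z)}{2z}\le\Gamma(B)+1 .$$

Finally, $n<1/p_a$ outside $S$. The regret is therefore at most $B(\pi^*)+\Gamma(B)+14C(\pi^*)\log n+3$. The claim follows since $C(\pi^*)\log n\ge1$. ∎

**The proof of Theorem 3.1(b).** Keep $h_a=1/(2p_a)$, and let $M_a=\lfloor(\sqrt{np_a}-z)_+^2\rfloor$. Draw independent uniform signs $\xi_{a,k}$ for $k\le M_a$, and set $\xi_{a,k}=0$ for $k>M_a$. Each table $\xi$ defines an adversary through

$$r_t(a)=\tfrac12+\tfrac12\,\xi_{a,N_{t-1}(a)+1}.$$

The signs used in round $t$ have not yet been observed. Averaged over $\xi$, every learner therefore earns exactly $n/2$.

For a fixed table, the expected centered reward of action $a$ is

$$U_a(\xi)=\frac1{p_a}\,\mathbb E\Big[\sum_tX_t(a)\big(r_t(a)-\tfrac12\big)\,\Big|\,\xi\Big]=h_a\sum_{k\le M_a}\xi_{a,k}\,\mathbb P(N_n(a)\ge k).$$

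Achievability applies to each fixed table and every comparator. Hence $F_B(U(\xi))$ is at most the learner's expected centered reward under that table. Averaging over $\xi$ gives $\mathbb EF_B(U)\le0$.

Let $W_a=h_a\sum_k\xi_{a,k}$. By (3), $|U_a-W_a|\le h_aM_an^{-4}\le n^{-3}$. Thus (1) gives $\mathbb EF_B(W)\le n^{-3}$.

We now use Tusnády's inequality (Bretagnolle and Massart, 1989; see Carter and Pollard, 2004, Section 1). It states that a sum $\Sigma$ of $M$ independent uniform signs can be coupled with a standard normal variable $Z_1$ so that $|\Sigma-\sqrt MZ_1|\le2+Z_1^2/4$. Apply this coupling independently to each action, and set

$$D_a=\big(\sigma_aZ_a-W_a-\tfrac72z^2h_a\big)_+ .$$

If $p_a\ge1/n$, we use $0\le\sqrt{np_a}-\sqrt{M_a}\le z+1$ and $z\ge2$ to get

$$\sigma_aZ_a-W_a\le h_a\big((z+1)|Z_a|+2+Z_a^2/4\big)\le h_a\big(Z_a^2+\tfrac32z^2\big).$$

Since $\mathbb P(Z_a^2>u)\le e^{-u/2}$, it follows that $\mathbb ED_a\le2h_ae^{-z^2}\le n^{-3}$. There are at most $n$ such actions.

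If $w=np_a<1$, then $W_a=0$, $\sigma_a=n/(2\sqrt w)$ and $h_a=\sigma_a/\sqrt w$. Using $1/w\ge1+\log(1/w)$,

$$\mathbb ED_a\le\sigma_ae^{-z^2/w}\le\sigma_an^{-4}w^{3/2}\le n^{-2}p_a .$$

Since $\frac72z^2h_a=7\log n/p_a$, inequality (1) yields

$$\Gamma\big(B+7C(\cdot)\log n\big)\le\mathbb EF_B(W)+\sum_a\mathbb ED_a\le n^{-3}+2n^{-2}\le1 .$$

Adding a further $C(\cdot)\log n\ge1$ to the target proves the claim. ∎

## 5 Conclusion

The achievable comparator-dependent bounds under off-policy feedback are determined, up to $O(C\log n)$, by one Gaussian expectation. The best guarantee that depends only on coverage has order $\sqrt{nC\log(eC)}$, and it requires no knowledge of the behavior policy.

Several questions remain. Our characterization concerns worst-case bounds at a known horizon, and does not cover bounds that depend on the realized rewards. Its lower bound uses the adaptivity that the model grants the adversary. The exact frontier for oblivious adversaries may differ, although Theorem 3.4(b) shows that the constant $\sqrt3/2$ does not. Theorem 3.3 treats per-action targets, and we do not know a similarly dimension-free result for arbitrary targets. Finally, in linear contextual bandits one observation moves many scores at once, so the reduction to one dimension would need a replacement.

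## Appendix A. The proof of Lemma 4.1

Separating the cases $|w|\le z$ and $|w|>z$ shows that

$$\varphi(w+w')\le e^{z|w'|}\max\{\varphi(w),\varphi(z)\}\qquad\text{whenever }|w'|\le z. \tag{4}$$

The function $f$ is an affine function plus $\int[(x-k)_+-(-k)_+]\,\mu(dk)$, where $\mu$ is a nonnegative measure of mass at most one. Affine functions satisfy the claimed inequality with equality and no error term. By translation and integration, it suffices to treat $f(x)=x_+$. For this function,

$$f_s''(x)=\varphi(x/s)/s,\qquad\partial_sf_s(x)=\varphi(x/s).$$

This proves the bound on $f_s''$. The case $d=0$ is trivial, so assume $d>0$.

Put $\eta=h/s$, $\kappa=z\eta\le1/6$ and $\zeta=|x|/s$. Since $u=(1-6\kappa)s$,

$$s-s'\ge\frac d{2u}\ge D:=\frac{(1+6\kappa)d}{2s},\qquad\text{and}\qquad D\le\eta^2s .$$

Hence $f_{s'}\le f_{s-D}$. Apply Taylor's theorem in $x$ and the mean value theorem in $s$. For some $\theta\in[0,1]$ and $\bar s\in[(1-\eta^2)s,s]$,

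$$
\begin{aligned}
&f_{s'}(x+y)-f_s(x)-yf'_s(x)+\frac{d-y^2}2f''_s(x)\\
&\quad\le\frac{y^2}{2s}\varphi\Big(\frac{x+\theta y}s\Big)+\frac{d-y^2}{2s}\varphi(\zeta)-D\varphi\Big(\frac{x+y}{\bar s}\Big)\\
&\quad\le\frac d{2s}\Big[e^\kappa\max\{\varphi(\zeta),\varphi(z)\}-(1+6\kappa)\,\varphi\Big(\frac{x+y}{\bar s}\Big)\Big],
\end{aligned}
$$

where the last step uses (4).

If $\zeta>z$, this is at most $he^{1/6}\varphi(z)/(12z)\le h/n^2$.

If $\zeta\le z$, then $\eta(\zeta+2\eta)\le1$, so

$$\frac{|x+y|}{\bar s}\le\frac{\zeta+\eta}{1-\eta^2}\le\zeta+2\eta .$$

Moreover $\varphi(\zeta+2\eta)\ge e^{-3\kappa}\varphi(\zeta)$. The bracket is therefore nonpositive, because $e^{4\kappa}\le1+6\kappa$ on $[0,1/6]$. ∎

## Appendix B. The proof of Theorem 3.3

**The algorithm.** Let $n_j=\lfloor n\alpha^{2j}\rfloor$ for $j\ge0$. The nonempty intervals $(n_{j+1},n_j]$ partition the rounds into phases. Fix a phase. It is preceded by $T_0=n_{j+1}$ rounds and has length $T=n_j-n_{j+1}\ge T_0$. With $L=5/\alpha^2$, set

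$$S=\{a:\sqrt{N_{T_0}(a)}\ge Lz\},\qquad q_a=\frac{(\sqrt{N_{T_0}(a)}-z)^2}{T_0}\quad(a\in S).$$

Note that $|S|\le n$. If $S$ is empty, play arbitrarily during the phase. Otherwise start Algorithm 1 afresh, with step size $\alpha$ and

$$\lambda_a=\frac{12z}{q_a},\qquad v_1(a)=\frac{e^{24\alpha}T}{4q_a},\qquad B'(\pi)=e^{14\alpha}\sqrt T\sum_{a\in S}\pi(a)g_a(1/q_a).$$

Here $B'(\pi)=\infty$ unless $\pi$ is supported on $S$.

**The good event.** Let $E$ be the event that both of the following hold:

- $|\sqrt{N_{T_0}(a)}-\sqrt{T_0p_a}|\le z$ for all $a$ with $p_a\ge1/n$;
- $S$ contains no action with $p_a<1/n$.

By (3), the first condition fails with probability at most $2n^{-3}$. For the second, put $k=\lceil L^2z^2\rceil$. If $p_a<1/n$, then $\mathbb P(N_{T_0}(a)\ge k)\le(np_a)^k/k!\le n^{-3}p_a$. Hence $\mathbb P(E^c)\le3n^{-3}$.

Condition on a history in $E$ with $S\neq\emptyset$, and number the rounds of the phase from $1$ to $T$. For $a\in S$,

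$$q_a\le p_a\le\Big(\frac{L+1}{L-1}\Big)^2q_a\le(1+\alpha^2)q_a,\qquad\sqrt{Tq_a}\ge(L-1)z\ge\frac{24z}\alpha. \tag{5}$$

**The budgets suffice.** Take $h_a=2/q_a$, which is at most $n$ by (5). Since $m_t(a)\in[0,1]$, we have $d_t(a)\le h_a^2$. In a round where $a$ is observed,

$$\big(m_{t+1}(a)-\tfrac12\big)^2=(1-\alpha)\big(m_t(a)-\tfrac12\big)^2+\alpha\big(r_t(a)-\tfrac12\big)^2-\alpha(1-\alpha)\varepsilon_t(a)^2 .$$

Let $N$ be the number of such rounds in the phase. Summing over them gives $(1-\alpha)\sum_t\varepsilon_t(a)^2\le N/4$. Therefore

$$\sum_td_t(a)\le\frac N{4q_a^2}\Big(\frac1{1-\alpha}+20\alpha\Big)\le\frac{e^{22\alpha}N}{4q_a^2}.$$

By (3) and (5), $\sqrt N\le\sqrt{Tp_a}+z\le e^\alpha\sqrt{Tq_a}$ except with probability $n^{-4}$. In that case $\sum_td_t(a)\le v_1(a)$. A union bound shows that Lemma 4.2 applies.

Also by (5),

$$s_1(a)\le(e^{12\alpha}+\alpha)\sqrt{T/(4q_a)}\le e^{14\alpha}\sqrt{T/n}\,\sigma_a,$$

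and $g_a(1/p_a)\le g_a(1/q_a)\le e^\alpha g_a(1/p_a)$. Monotonicity in $s$ gives $\Phi_{B'}(0,s_1)\le e^{14\alpha}\sqrt{T/n}\,\Gamma(B)$. Moreover, $\mathbb E_t[d_t(a)-y_t(a)^2]\ge5\alpha/p_a$, and $\hat\pi_t$ is supported on $S$. For $a^*\in S$, Lemma 4.2 thus gives

$$\mathbb E\sum_t\Big[\langle\delta_{a^*}-\hat\pi_t,r_t\rangle+\frac{5\alpha}2\sum_{a\in S}\frac{H_t(a)}{p_a}\Big]\le e^{15\alpha}\sqrt{\frac Tn}\big(B(\delta_{a^*})+\Gamma(B)_+\big)+\frac{2T}n. \tag{6}$$

**The effect of the estimated weights.** The residuals telescope: $\sum_{k<t}\varepsilon_k(a)=(m_t(a)-\frac12)/\alpha$. Consequently, on every sample path,

$$|x_t(a)-\hat x_t(a)|\le\Big(\frac1{q_a}-\frac1{p_a}\Big)\frac1{2\alpha}\le\frac\alpha{2p_a}. \tag{7}$$

We claim that

$$\langle\hat\pi_t-\pi_t,r_t\rangle\le\frac{5\alpha}2\sum_{a\in S}\frac{H_t(a)}{p_a}+\frac1n. \tag{8}$$

This is trivial if $|S|=1$. Otherwise, let $Y_a=\hat x_t(a)-B'(\delta_a)+s_t(a)Z_a$ for $a\in S$. Let $I$ maximize $Y_a$, and let $J$ maximize $Y_a+x_t(a)-\hat x_t(a)$. Over the randomness of $Z$, their laws are $\hat\pi_t$ and $\pi_t$. The left side of (8) is thus at most $\mathbb P(I\ne J)$.

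If $I\ne J$, then (7) gives $0\le Y_I-Y_J\le\alpha/\min\{p_I,p_J\}$. The action $a\in\{I,J\}$ with the smaller $p_a$ then satisfies

$$\big|Y_a-\max_{b\in S\setminus\{a\}}Y_b\big|\le\alpha/p_a .$$

For a fixed $a$, write this difference as $sZ_a-V$, where $s=s_t(a)$ and $V$ is independent of $Z_a$. Then $H_t(a)=\mathbb E\varphi(V/s)/s$. Since $s\ge12z/p_a$, inequality (4) gives

$$\mathbb P\big(|sZ_a-V|\le\alpha/p_a\big)\le\frac{2\alpha e^{1/6}}{p_as}\big(\mathbb E\varphi(V/s)+\varphi(z)\big)\le\frac{5\alpha}{2p_a}H_t(a)+n^{-2}.$$

Summing over $a\in S$ proves (8).

**Summing over phases.** Fix $a^*$. We bound three contributions to the regret against it.

First, on $E\cap\{a^*\in S\}$, inequalities (6) and (8) bound the conditional expected regret of the phase by

$$e^{15\alpha}\sqrt{T/n}\,\big(B(\delta_{a^*})+\Gamma(B)_+\big)+3T/n .$$

The values $T/n$ sum to one. The values $\sqrt{T/n}$ sum to at most $1/(1-\alpha)\le e^{2\alpha}$.

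Second, the events $E^c$ contribute at most $3n^{-2}\le1$ in total.

Third, on $E\cap\{a^*\notin S\}$ we have $T_0p_{a^*}\le(L+1)^2z^2\le144\alpha^{-4}\log n$. Such a phase ends by round $(T_0+1)/\alpha^2\le145\alpha^{-6}\log n/p_{a^*}$. All such phases together contribute at most this amount.

Adding the three contributions proves the theorem for $\pi^*=\delta_{a^*}$. The general case follows by averaging over $a^*\sim\pi^*$. ∎

## Appendix C. The proofs of Corollary 3.2 and Theorem 3.4

### C.1 The proof of Corollary 3.2

We have $\Gamma(\sqrt n\,b)=\sqrt n\,\gamma(b)$ and $C\le1/p_{\min}$. The first claim therefore follows from Theorem 3.1.

Let $b$ be attainable, and let $\bar b$ be its lower semicontinuous convex envelope. Then $F_{\bar b}=F_b$. The function $\bar b+\gamma(b)$ is nonnegative by Jensen's inequality, is attainable, and is at most $b$. If $b$ is minimal, this forces $\gamma(b)=0$ and $b=\bar b$.

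Conversely, suppose that $b=\bar b$ and $\gamma(b)=0$, and let $b'\le b$ be attainable. The continuous function $F_{b'}-F_b$ is nonnegative and has nonpositive expectation under a nondegenerate Gaussian law. It therefore vanishes everywhere. Taking convex conjugates gives $b'\ge\bar{b'}=\bar b=b$. ∎

### C.2 The proof of Theorem 3.4

**Part (a).** The function $g(c)=\frac{\sqrt3}2\sqrt{c\log(ec)}$ is concave and nondecreasing on $[1,\infty)$, and $g(c)/c$ is nonincreasing. Take

$$B(\pi)=\sqrt n\sum_a\pi(a)g(1/p_a)\le\sqrt n\,g(C(\pi)).$$

Let $u_a=\sqrt{3\log(1/p_a)}$. Since $\log(e/p_a)\le1/p_a$,

$$B(\delta_a)-\sigma_au_a\ge\frac{\sqrt3\,\sigma_a}{2\sqrt{\log(e/p_a)}}\ge\frac{\sqrt{3n}}4 .$$

It follows that

$$\Gamma(B)\le-\frac{\sqrt{3n}}4+\sum_a\sigma_a\varphi(u_a)=-\frac{\sqrt{3n}}4+\sqrt{\frac n{8\pi}}\sum_ap_a<0 .$$

Theorems 3.1(a) and 3.3 now give the two explicit bounds.

Regret never exceeds $n$, so in these bounds $C\log n$ may be replaced by $\min\{n,C\log n\}$. If $C\le\sqrt n$, this is at most $\sqrt C\,n^{1/4}\log n\le2\sqrt{nC}$. Otherwise it is at most $\sqrt{nC\log n}\le\sqrt{2nC\log C}$. This proves the last claim.

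**Part (b).** Fix $\theta\in(0,1)$ and $c\ge2$. Give action $0$ behavior probability $1/2$, and give $k=\lfloor c/2\rfloor$ further actions probability $1/c$ each. Put any remaining mass on one more action. For large $n$, the learner has regret at most $(g(2)+1)\sqrt n$ against action $0$, and at most $(g(c)+1)\sqrt n$ against each of the $k$ actions. Let $\tau$ be an independent uniformly chosen round.

In the Bernoulli instance $P_0$, action $0$ has mean $1/2$ and all others have mean $1/2-\sqrt{c/n}$. The regret against action $0$ is $\sqrt{cn}\,P_0(A_\tau\ne0)$. Hence one of the $k$ actions, say $i$, satisfies

$$P_0(A_\tau=i)\le\frac{g(2)+1}{k\sqrt c}.$$

Obtain $P_1$ by raising the mean of $i$ to $1/2+\beta/\sqrt n$, where $\beta=(g(c)+1)/(1-\theta)$. The regret against $i$ is at least $\beta\sqrt n\,P_1(A_\tau\ne i)$, so $P_1(A_\tau=i)\ge\theta$.

Let $\Lambda=\log(dP_1/dP_0)$ be the log-likelihood ratio of the $n$ observations. It is a sum of i.i.d. terms. Under $P_1$, its mean and variance converge as $n\to\infty$ to $\mu^2/2$ and $\mu^2$, where $\mu=2+2\beta/\sqrt c$. Put $x=\mu^2/2+2\mu/\sqrt\theta$. Chebyshev's inequality gives $P_1(\Lambda>x)\le\theta/2$ for large $n$. Therefore

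$$\frac\theta2\le P_1(A_\tau=i,\ \Lambda\le x)\le e^{x}\,\frac{g(2)+1}{k\sqrt c}.$$

As $c\to\infty$, this forces $\mu^2\ge(3-o(1))\log c$. Hence $\liminf_{c\to\infty}g(c)/\sqrt{c\log c}\ge(1-\theta)\sqrt3/2$. Letting $\theta\to0$ proves the claim.

**Part (c).** The upper bound follows from (a), since $C\le1/p_{\min}$.

For the lower bound, suppose that $\rho\sqrt{C(\cdot)}$ is attainable. Let action $1$ have the largest behavior probability, and put $w_a=\sqrt{p_1/p_a}\ge1$ and $u=2\rho$. Corollary 3.2, with the supremum restricted to point masses, gives $\mathbb E\max_aw_a(Z_a-u)\le0$. By Jensen's inequality we may replace $Z_1$ by $0$. Adding $u$ to both sides then gives

$$\mathbb E\max_{a\ne1}w_a(Z_a-u)_+\le u .$$

With $w=\max_aw_a$, this implies

$$w\,\mathbb P(Z_1>u+1)\le u\qquad\text{and}\qquad\mathbb E\max_{a\ne1}Z_a\le2u .$$

The standard lower bounds on Gaussian tails and maxima now give $u\ge c_0\sqrt{\log(ew)}$ and $u\ge c_0\sqrt{\log(K-1)}$, for a universal constant $c_0>0$. Since $1/p_{\min}=w^2/p_1\le Kw^2$, it follows that $\rho$ is at least a universal constant times $\sqrt{\log(e/p_{\min})}$. ∎
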